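# A Deterministic Approximation Scheme with Running Time $\tilde O(N+\varepsilon^{-q/2})$ for a Balanced 2-Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition of $N$ points of $\mathbb R^q$ into two clusters of prescribed sizes, one centered at its centroid and the other at the origin. The cost of a cluster is its size times the sum of squared distances to its center. For fixed $q$, Kel'manov and Motkova found a $(1+\varepsilon)$-approximate partition in $O(N^2\varepsilon^{-q/2})$ time, and later refinements of their scheme have the same order of growth. We give a deterministic algorithm with running time $O\big((N+\varepsilon^{-q/2})\log^{O(q)}(N/\varepsilon)\big)$. The dependence on $N$ becomes nearly linear, and the two terms are added rather than multiplied, with no increase in the exponent of $1/\varepsilon$.

**Keywords:** Balanced clustering · Euclidean space · Fixed dimension · FPTAS · Near-linear time

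## 1 Introduction

This paper concerns the time needed to approximate a strongly NP-hard quadratic 2-clustering problem in fixed dimension. The known fully polynomial-time approximation schemes (FPTAS) build a lattice of candidate centers around every input point and scan the whole input at every lattice node. We show that one lattice suffices, and that its nodes can be processed in amortized polylogarithmic time each.

Section 2 states the problem and compares our result with earlier ones. Section 3 develops the geometric facts and the data structure that we need. The algorithm and the main theorem are in Sect. 4.

## 2 Problem Formulation, Related Problems, Known and New Results

We write $\|\cdot\|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the scalar product. As in [1], operations on real numbers have unit cost.

**Problem 1** (*Balanced Variance-based 2-Clustering with given center*). *Given* an $N$-point set $\mathcal Y\subset\mathbb R^q$ and an integer $1\le M<N$, *find* an $M$-point subset $\mathcal C\subset\mathcal Y$ minimizing
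$$F(\mathcal C)=M\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2+(N-M)\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2,$$
where $\overline y(\mathcal C)$ is the centroid of $\mathcal C$.

When $q$ is part of the input, the problem is strongly NP-hard and has no FPTAS unless P = NP [2]. It admits a 2-approximation in $O(qN^2)$ time [3] and a PTAS in which the exponent of $N$ grows with $1/\varepsilon$ [4]. The case $q=1$ is solved exactly in [5].

The main theorem of Kel'manov and Motkova [1] gives a $(1+\varepsilon)$-approximation in time
$$O\big(qN^2(\sqrt{2q/\varepsilon}+1)^q\big).\tag{1}$$
Kel'manov, Motkova and Shenmaier [6] allowed general cluster weights and improved the dependence on the dimension, obtaining $O\big(\sqrt q\,N^2(\pi e/2)^{q/2}(\sqrt{2/\varepsilon}+2)^q\big)$. For fixed $q$ both bounds are $O(N^2\varepsilon^{-q/2})$, and we know of no faster published FPTAS for Problem 1.

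There are also general tools for related center-based problems. Shenmaier's discretization [7] has linearly many candidate centers, each of which must still be evaluated. Sampling schemes for constrained $k$-means [8] are randomized and exponential in $1/\varepsilon$. Coresets for capacitated clustering [9] shrink the input to $\mathrm{poly}(1/\varepsilon)$ points, but scanning a coreset at every lattice node raises the exponent of $1/\varepsilon$.

Our main result (Theorem 1) is a deterministic scheme which, for every fixed $q$, runs in time
$$O\big((N+\varepsilon^{-q/2})\log^{O(q)}(N/\varepsilon)\big).$$
For example, relative error $N^{-2/q}$ is reached in nearly linear time, where (1) is cubic. We also remove a factor $N$ from (1) for arbitrary $q$ (Remark 1).

Several ingredients adapt ideas from other areas. Sharing work between nearby queries follows the pattern of fast Radon transforms [10]. Lemma 4 combines adaptive dyadic subdivision [11] with moment-preserving replacement inside cells, as used for approximating zonoids [12]. Lemma 6 plays the role that Lovász's lemma [13] plays for halving lines.

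## 3 Foundations of the Algorithm

Let $\mathcal C^*$ be an optimal solution and $F^*=F(\mathcal C^*)$. Put $\alpha=2M-N$ and $\sigma(\mathcal C)=\sum_{y\in\mathcal C}y$. For $u\in\mathbb R^q$ and $|\mathcal C|=M$, define
$$g^u(y)=\alpha\|y\|^2-2\langle y,u\rangle,\qquad S(\mathcal C,u)=M\sum_{y\in\mathcal C}\|y-u/M\|^2+(N-M)\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2.$$
Let $\mathcal B^u$ consist of $M$ input points with the smallest values of $g^u$, and let $\lambda(u)$ be the $M$-th smallest value. Put $f(u)=S(\mathcal B^u,u)$ and $Z=(N-M)\sum_{y\in\mathcal Y}\|y\|^2$.

The first lemma restates Lemmas 3–5 of [1].

**Lemma 1.** *If $|\mathcal C|=M$, then*
$$S(\mathcal C,u)=F(\mathcal C)+\|u-\sigma(\mathcal C)\|^2=Z+\|u\|^2+\sum_{y\in\mathcal C}g^u(y).\tag{2}$$
*Consequently, $F^*\le F(\mathcal B^u)\le f(u)\le F^*+\|u-\sigma(\mathcal C^*)\|^2$.*

*Proof.* Expanding the squares gives (2). Its last expression shows that $S(\mathcal B^u,u)\le S(\mathcal C^*,u)$. □

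**Lemma 2.** *Let $u_0=\sigma(\mathcal Y)$, $x_0=u_0/M$ and $R=\sqrt{f(u_0)}$. Then:*

1. *$\|u_0-\sigma(\mathcal C^*)\|^2\le F^*\le R^2\le2F^*$;*
2. *$\sum_{y\in\mathcal Y}\min\{\|y\|,\|y-x_0\|\}\le2R$, and each summand is at most $R$;*
3. *if $R=0$ or $\|x_0\|>3R$, then $\mathcal B^{u_0}$ is optimal.*

*Proof.* By the Cauchy–Schwarz inequality,
$$\|u_0-\sigma(\mathcal C^*)\|^2=\|\sigma(\mathcal Y\setminus\mathcal C^*)\|^2\le(N-M)\sum_{y\in\mathcal Y\setminus\mathcal C^*}\|y\|^2\le F^*.$$
With Lemma 1, this proves statement 1. The same inequality, applied to the two terms of $S(\mathcal B^{u_0},u_0)$, gives $\sum_{y\in\mathcal B^{u_0}}\|y-x_0\|\le R$ and $\sum_{y\notin\mathcal B^{u_0}}\|y\|\le R$. This proves statement 2.

In statement 3, the case $R=0$ is clear. Otherwise, let $\mathcal C$ be either $\mathcal B^{u_0}$ or $\mathcal C^*$. Points outside $\mathcal C$ have norm at most $R$. Points of $\mathcal C$ lie within $2R$ of $x_0$, where for $\mathcal C^*$ we use $\|\overline y(\mathcal C^*)-x_0\|\le R$. If $\|x_0\|>3R$, both sets therefore equal $\{y\in\mathcal Y:\|y\|>R\}$. □

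From now on $q\ge2$ is fixed, and constants may depend on $q$. We exclude the cases of statement 3 and scale the input so that $R=1$. Then
$$F^*\ge\tfrac12,\qquad \|y\|\le4\ \ (y\in\mathcal Y),\qquad \sigma(\mathcal C^*)\in\Omega:=u_0+[-1,1]^q.$$
Every $u\in\Omega$ has norm $O(N)$. Fix a power of two $s_0\ge 1$ with $s_0=O(N)$ and $|g^u(y)|\le s_0$ for all $u\in\Omega$, $y\in\mathcal Y$.

The accuracy is controlled by a power of two $\eta\le1/2$. Put $L=\lceil c_0\log_2(N/\eta)\rceil$. The box sides, node sides and stage resolutions used below are powers of two from ranges of ratio $O(N^2/\eta^2)$. We choose the constant $c_0$ so that each of these ranges has at most $L$ values. The symbol $\tilde O$ hides factors $L^{O(q)}$.

A *box* is a half-open dyadic cube $P\subset\mathbb R^q$ of side $d\in[\eta/N,1]$ that meets $\mathcal Y$. It is *small* if $d\,|\mathcal Y\cap P|\le1$. Sub-boxes of small boxes are small. The hierarchy of all boxes can be built in $O(NL)$ time.

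**Lemma 3.** *The family $\mathcal P_0$ of maximal small boxes partitions $\mathcal Y$ and has $O(L)$ members. For every $d$, the small boxes of side $d$ contain $O(1/d)$ input points in total.*

*Proof.* Only $O(1)$ boxes of side $d$ come within distance $d$ of $0$ or $x_0$. By Lemma 2, all other boxes of side $d$ together contain at most $2/d$ input points. This proves the second claim, and shows that only $O(1)$ boxes of each side are not small.

Every box of side at most $1/N$ is small, so $\mathcal P_0$ covers $\mathcal Y$. Each of its members is either one of the $O(1)$ unit boxes or a child of a box that is not small. □

In a box $P$ of side $d$ with lowest corner $y_P$, we use the coordinates $v=(y-y_P)/d\in[0,1)^q$. A function $\pi=A\|v\|^2+\langle b,v\rangle+c$ is called *spherical*. Its norm $\|\pi\|_P$ is the largest absolute value of its $q+2$ coefficients. Thus $|\pi|\le\gamma\|\pi\|_P$ on $P$, where $\gamma=2q+1$.

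A *measure* $\mu$ is a finite set of points with positive weights. We write $\mu[\pi\le t]$ for the total weight of the points with $\pi\le t$, and put $H_\mu(\pi)=\int\min\{\pi,0\}\,d\mu$. We use the standard fact that a sphere or hyperplane meets $O(r^{1-q})$ cubes of the grid of step $r$ in $[0,1)^q$.

The next lemma compresses a measure simultaneously for all spherical functions close to a given one.

**Lemma 4.** *Let $\mu$ be a measure in $P$ with $m$ points and total weight $W$. Let $\ell>0$, and let $\pi_0$ be a spherical function with $|\pi_0|\le\gamma\ell$ at these points. Let $0<r_0\le1$ with $\log(1/r_0)=O(L)$, and put $X=1+W\ell/\eta^2$. In $O(mL)$ time one can construct a measure $\mu'$ of weight $W$, supported on at most*
$$O(L)\cdot\min\{r_0^{-q},\ Xr_0^{2-q},\ X^{q-1}\}\tag{3}$$
*of the points of $\mu$, with the following property. For a constant $c_1\ge1$, whenever $\|\pi-\pi_0\|_P\le\ell$, $a\ge c_1r_0\ell$ and $t\in\mathbb R$,*
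$$\mu'[\pi\le t]\le\mu[\pi\le t+a]+O(L\eta^2/a),\tag{4}$$
$$|H_{\mu'}(\pi)-H_\mu(\pi)|\le a\,\mu[|\pi|\le a]+O(L\eta^2).\tag{5}$$
*Inequality (4) also holds with $\mu$ and $\mu'$ exchanged.*

*Proof.* Map each point $y$ of $\mu$ to
$$\Big(v,\ \frac{\pi_0(y)+\gamma\ell}{4\gamma\ell}\Big)\in[0,1)^{q+1}.$$
Subdivide this cube recursively into dyadic *cells*. A cell of side $r$ and weight $w$ is split exactly when
$$r>r_0,\qquad r>1/X,\qquad w\ell>\eta^2r^{q-2}.\tag{6}$$

In each leaf, reduce the measure to at most $q+2$ of its points, preserving the integrals of $1$, $y$ and $\|y\|^2$. This is Carathéodory's procedure: a linear dependence among $q+3$ vectors $(1,y,\|y\|^2)$ removes a point in constant time. The result is $\mu'$. Every spherical function has the same integral over a leaf under both measures. The time is $O(mL)$, since the depth is $O(L)$.

*Size.* The cells of side $r$ form $r^{-q}$ columns over the grid cubes of $[0,1)^q$. The layers are separated by fewer than $1/r$ values of $\pi_0$. If a column has $j$ nonempty cells, its base meets at least $j-1$ of the corresponding level sets. Each level set of a nonconstant $\pi_0$ meets $O(r^{1-q})$ bases. Hence there are $O(r^{-q})$ nonempty cells of side $r$.

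By the last condition in (6), at most $Xr^{2-q}$ of them are split. Summing over $r>\max\{r_0,1/X\}$ gives (3).

*Error.* The function $\pi-\pi_0$ is $O(\ell)$-Lipschitz in $v$. Hence the oscillation $\omega$ of $\pi$ over the points of $\mu$ in a cell of side $r$ is at most $c_1r\ell$, for a suitable $c_1$. Call a cell *crossed* if it has both a point with $\pi\le t$ and a point with $\pi>t$.

The base of a crossed cell meets $\{\pi=t\}$, so crossed cells of side $r$ lie in $O(r^{1-q})$ columns. Within one column, $\pi-\pi_0$ is constant up to $O(r\ell)$, and in a crossed cell $\pi=t+O(r\ell)$. This determines $\pi_0$ up to $O(r\ell)$, so a column has $O(1)$ crossed cells.

A leaf with $r>r_0$ violates the second or third condition in (6). Over the crossed leaves with $r>r_0$, we therefore have
$$\sum w\omega\le\frac{c_1W\ell}{X}+\sum_r O(r^{1-q})\,\eta^2r^{q-1}=O(L\eta^2).\tag{7}$$
Every leaf with $\omega>a$ has $r>r_0$. So the crossed leaves with $\omega>a$ have total weight $O(L\eta^2/a)$. The other crossed leaves lie in $\{|\pi-t|\le a\}$, and an uncrossed leaf contributes equally to $\mu[\pi\le t]$ and $\mu'[\pi\le t]$. This proves (4) in both directions.

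For (5), take $t=0$. On an uncrossed leaf, $\min\{\pi,0\}$ equals $\pi$ throughout or $0$ throughout, so the leaf causes no error. A crossed leaf causes error at most $w\omega$. Those with $\omega\le a$ contribute at most $a\,\mu[|\pi|\le a]$, and (7) covers the rest. □

We now attach a search structure to each small box $P$ of side $d$. Let $\nu$ be the counting measure of $\mathcal Y\cap P$. Fix a constant power of two $c_2\ge8\gamma$, and put $\ell_{\min}=d\eta/c_2$.

A *query* is a tuple $(P,u,t,s)$ in which $u\in\Omega$, the *resolution* $s\in[d\eta,s_0]$ is a power of two, and
$$|t-\lambda(u)|\le22s.\tag{8}$$
Its function is $\pi=g^u-t$, and $\|\pi\|_P=O(N)$. The *normalization* $\hat\pi$ is the multiple of $\pi$ by a factor in $[1,2)$ whose norm is a power of two. If $\pi=0$, put $\hat\pi=0$.

The *nodes* of the structure are half-open dyadic cubes in the coefficient space $\mathbb R^{q+2}$, of side at least $\ell_{\min}$. The roots are $2^{q+2}$ cubes around the origin, of a common side between $s_0$ and $O(N)$, that cover all normalized query functions. Each node $\Delta$ has a measure
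$$\mu_\Delta=\mu^-_\Delta+\mu^0_\Delta+\mu^+_\Delta.$$
We store only the point list of $\mu^0_\Delta$ and the integrals of $1$, $y$, $\|y\|^2$ under $\mu^-_\Delta$.

A node with center $\pi_\Delta$ and side $\ell$ is built from the three measures of its parent, or from $(0,\nu,0)$ if it is a root:

1. List points with $\pi_\Delta<-\gamma\ell$ move to $\mu^-_\Delta$, and those with $\pi_\Delta>\gamma\ell$ move to $\mu^+_\Delta$.
2. The remaining list is compressed by Lemma 4, with $\pi_0=\pi_\Delta$ and $r_0=\ell_{\min}/(c_1L\ell)$.

Every function in $\Delta$ is thus negative on $\mu^-_\Delta$, positive on $\mu^+_\Delta$, and at most $2\gamma\ell$ in absolute value on $\mu^0_\Delta$.

To answer a query, descend to the node $\Delta$ of side $s/c_2$ that contains $\hat\pi$. Build the missing nodes on the way, and keep them for later queries. Return
$$\mathrm{cnt}=\int1\,d\mu^-_\Delta,\qquad \mathrm{val}=\int\pi\,d\mu^-_\Delta.$$

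**Lemma 5.** *There is a constant $c_3\ge2$ such that, with $E=c_3L^3\eta^2$, every answer satisfies*
$$\nu[\pi\le-s]-E/s\le\mathrm{cnt}\le\nu[\pi\le s]+E/s,\tag{9}$$
$$|\mathrm{val}-H_\nu(\pi)|\le s\,\nu[|\pi|<s]+E.\tag{10}$$
*If $\Delta$ is a node of side $\ell=\delta d$ and $\varphi\in\Delta$, then the list of $\Delta$ has length*
$$\tilde O\Big(\min\big\{(\delta/\eta)^q,\ \ 1+d\,\delta^{q-1}\eta^{-q}\,\nu[|\varphi|\le6\gamma\ell]\big\}\Big).\tag{11}$$

*Proof.* A function $\varphi\in\Delta$ belongs to every ancestor of $\Delta$. So Lemma 4 applies to it at each of the at most $L$ compressions leading from $\nu$ to $\mu_\Delta$. Its inequalities remain valid when the unchanged parts $\mu^\pm$ are added to both measures.

For $a\ge\ell_{\min}$, apply (4) with $a/L$ at each step. For every real $\tau$, this gives
$$\mu_\Delta[\varphi\le\tau]\le\nu[\varphi\le\tau+a]+O(L^3\eta^2/a),\tag{12}$$
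and the same with the two measures exchanged. Subtracting, we obtain
$$\mu_\Delta[|\varphi|\le a]\le\nu[|\varphi|\le3a]+O(L^3\eta^2/a).\tag{13}$$
Next, sum (5) along the path with $a=\ell_{\min}/L$, and bound each intermediate measure by (13) with $a=\ell_{\min}$. Then
$$|H_{\mu_\Delta}(\varphi)-H_\nu(\varphi)|\le\ell_{\min}\,\nu[|\varphi|\le3\ell_{\min}]+O(L^3\eta^2).\tag{14}$$

At the node that answers the query, $|\hat\pi|\le s/4$ on the list. Hence
$$\mu_\Delta[\hat\pi\le-s/2]\le\mathrm{cnt}\le\mu_\Delta[\hat\pi\le0],\qquad \Big|\int\hat\pi\,d\mu_\Delta^--H_{\mu_\Delta}(\hat\pi)\Big|\le\frac s4\,\mu_\Delta\big[|\hat\pi|\le s/4\big].$$
Recall that $\hat\pi$ is $\pi$ times a factor of at least one, and that $\ell_{\min}\le s/4$. Now (12) with $a=s/2$ gives (9), while (13) with $a=s/4$ and (14) give (10).

Finally, $1/r_0=O(L\delta/\eta)$, so the first bound in (3) gives the first bound in (11). Put $X'=\ell\,\nu[|\varphi|\le6\gamma\ell]/\eta^2$. By (13) with $a=2\gamma\ell$, the compression at $\Delta$ has $X\le X'+O(L^3)$. If $X'\le L^3$, the third bound in (3) is $\tilde O(1)$. Otherwise $X=O(X')$, and the second bound in (3) gives the second bound in (11). □

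Although the coefficient space has dimension $q+2$, condition (8) confines the queries to a thin part of it. Put $\pi^u=g^u-\lambda(u)$. At least $M$ input points have $\pi^u\le0$, and fewer than $M$ have $\pi^u<0$. Therefore, for all $u,u'$ and $\kappa>0$,
$$\pi^{u'}-\kappa\pi^u\ \text{ is neither everywhere positive nor everywhere negative.}\tag{15}$$

**Lemma 6.** *Let $y$ lie in a box $P$ of side $d$. Let $\delta<1$ be a power of two, $\ell=\delta d$, and $c\ge1$ a constant. Let $U$ be the set of $u\in\Omega$ such that $|\pi^u(y)|\le c\ell$, but $|\pi^{u'}(y)|>3c\ell$ for some $u'$ with $\|u'-u\|\le\delta\sqrt q$. Then $U$ splits into $O(\delta^{1-q})$ classes such that any $u_1,u_2$ in one class satisfy*
$$\|\pi^{u_1}-\kappa\pi^{u_2}\|_P=O(\ell)\quad\text{for some }\kappa\in[1/2,2].$$

*Proof.* With $w=u-\alpha y$, we have
$$\pi^u(y+z)=\alpha\|z\|^2-2\langle z,w\rangle+\pi^u(y).\tag{16}$$

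We first classify the vectors $w\in\Omega-\alpha y$. Those with $\|w\|<\delta$ form one class. For $2^j\ge\delta$, project those with $2^j\le\|w\|<2^{j+1}$ radially onto the sphere of radius $2^j$. The projection is 1-Lipschitz, so its image has diameter $O(\min\{2^j,1\})$. Split the image into $O\big((\min\{2^j,1\}/\delta)^{q-1}\big)$ parts of diameter at most $\delta$, and take their preimages as classes.

Only $O(1)$ values $j\ge0$ occur, and the sum over $j<0$ is geometric. So there are $O(\delta^{1-q})$ classes. Any $w_1,w_2$ in one class satisfy $\|w_1-\kappa w_2\|=O(\delta)$ for some $\kappa\in[1/2,2]$. For each $u\in U$, fix a point $u'$ as in the statement, and divide each class in two according to the sign of $\pi^{u'}(y)$.

Take $u_1,u_2$ in one of the resulting classes, and put $\beta=(1-\kappa)\alpha$. We claim that $|\beta|d^2=O(\ell)$. Suppose $\beta\ne0$. Exchanging $u_1$ and $u_2$ replaces $\kappa$ by $1/\kappa$ and $\beta$ by $-\beta/\kappa$. We may therefore assume that $\beta$ has the sign of the class. By (16),
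$$(\pi^{u_1'}-\kappa\pi^{u_2})(y+z)=\beta\|z\|^2-2\langle z,e\rangle+\theta,$$
where $\|e\|=O(\delta)$, $|\theta|>3c\ell-2c\ell\ge\ell$, and $\theta$ has the sign of $\beta$. If $|\beta|\ell>\|e\|^2$, this function has a constant strict sign, contrary to (15). Hence $|\beta|d^2=O(\delta^2d^2/\ell)=O(\ell)$.

By (16) again, the quadratic, linear and constant coefficients of $\pi^{u_1}-\kappa\pi^{u_2}$ in $z$ are $\beta$, $O(\delta)$ and $O(\ell)$. In the coordinates of $P$, all of them become $O(\ell)$. □

**Lemma 7.** *Any sequence of $T$ queries, to any small boxes, is answered in $\tilde O(T+N+\eta^{-q})$ total time.*

*Proof.* A query visits at most $L$ nodes. All roots together cost $\tilde O(N)$. Any other node costs $O(1)$ plus $O(L)$ times the length of its parent's list, and a node has $O(1)$ children. It therefore suffices to fix a box side $d$ and a node side $\ell=\delta d$, and to bound the total length of the corresponding lists by $\tilde O(T+N+\eta^{-q})$.

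For each node that was built, choose a query that visited it, and call the vector $u$ of this query the *witness* of the node. By (8), the query function differs from $\pi^u$ by a constant of absolute value at most $22c_2\ell$. Put $c=6\gamma+22c_2$. An input point $y$ of the node's box is *incident* to the node if $|\pi^u(y)|\le c\ell$. Take $\varphi$ in (11) to be the normalized query function. Then all points counted in (11) are incident to the node, and so are all points of its list.

We shall use the following observation.

(∗) *Fix a box $P$ and a spherical function $\psi$. Only $O(1)$ nodes of side $\ell$ for $P$ have a witness $u$ with $\|\pi^u-\kappa\psi\|_P=O(\ell)$ for some $\kappa\in[1/2,2]$.*

Indeed, the query functions $\pi$ of such nodes also satisfy $\|\pi-\kappa\psi\|_P=O(\ell)$. If $\|\psi\|_P$ is at most a sufficiently large constant times $\ell$, all $\hat\pi$ have norm $O(\ell)$. Otherwise $\|\pi\|_P$ is comparable to $\|\psi\|_P$. Then $\|\hat\pi\|_P$ takes $O(1)$ values $2^j$, and $\hat\pi$ is within $O(\ell)$ of $2^j\psi/\|\psi\|_P$. This proves (∗).

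Suppose first that $\delta\ge1$. If $y$ is incident to nodes with witnesses $u_1$ and $u_2$, then $\pi^{u_1}-\pi^{u_2}$ is affine, has gradient $O(1)$, and is $O(\ell)$ at $y$. Its norm is thus $O(d+\ell)=O(\ell)$. By (∗), each point occurs in $O(1)$ lists, and the total length is $O(N)$.

Now let $\delta<1$. Divide $\Omega$ into $O(\delta^{-q})$ cubes $Q$ of side $\delta$, and assign each node to a cube containing its witness. Call an input point $y$ *tied* to $Q$ if $|\pi^u(y)|\le3c\ell$ for all $u\in Q$. There are two kinds of nodes.

*Nodes whose box contains a point tied to their cube.* If $y$ and $y'$ are both tied to $Q$, then
$$\pi^u(y)-\pi^u(y')=\mathrm{const}-2\langle y-y',u\rangle$$
is $O(\ell)$ throughout $Q$. Hence $\|y-y'\|=O(\ell/\delta)=O(d)$, and only $O(1)$ boxes of side $d$ contain points tied to $Q$.

In such a box, any two functions $\pi^u$ with $u\in Q$ differ by $O(\delta d+\ell)=O(\ell)$ in norm. By (∗), there are $O(\delta^{-q})$ nodes of this kind altogether. By the first bound in (11), their lists have total length $\tilde O(\eta^{-q})$.

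*The remaining nodes.* If $y$ is incident to such a node, then $y$ is not tied to its cube, so the witness lies in the set $U$ of Lemma 6. By that lemma and (∗), $y$ is incident to $O(\delta^{1-q})$ nodes of this kind. By Lemma 3, only $O(1/d)$ points $y$ are involved. The second bound in (11) now gives total length
$$\tilde O\big(T+d\,\delta^{q-1}\eta^{-q}\cdot\delta^{1-q}\cdot d^{-1}\big)=\tilde O(T+\eta^{-q}).\qquad\square$$

## 4 Approximation Algorithm

The algorithm estimates $f$ on one lattice in $\Omega$ and forms the set $\mathcal B^u$ only for the best lattice point. To estimate $f(u)$, it locates $\lambda(u)$ at finer and finer resolutions. A box of side $d$ cannot be queried below resolution $d\eta$. At that resolution the box is either split or, if it has few points near the threshold, left at this resolution for good. When too many boxes need splitting, an exchange argument shows that $u$ can be discarded.

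Put
$$p=|\mathcal P_0|+2\cdot30^qL,\qquad K=6pE=O(L^4\eta^2).$$

**Procedure $\mathcal E$.**

*Input:* a point $u\in\Omega$.

Start with $s=s_0$, $t=0$ and $\mathcal P=\mathcal P_0$, with all boxes marked *open*. Repeat the following *stage*.

**Step 1.** Put $k=K/s$ and $t_j=t+js$ for integers $|j|\le14$. Query every $P\in\mathcal P$ at $(u,t_j)$, with resolution $s$ if $P$ is open and $d\eta$ if $P$ is closed, where $d$ is its side. Let $C_j$ and $V_j$ be the sums of the answers cnt and val. Call $j$ *low* if $C_j<M-2k$, and *high* if $C_j>M+2k$.

**Step 2.** If there is $|j|\le12$ such that $j-2$ is not low and $j+2$ is not high, return $\tilde f(u)=Z+\|u\|^2+Mt_j+V_j$.

**Step 3.** Take the largest $j\in[-12,12]$ for which $j-2$ is low, and put $t'=t_j$.

**Step 4.** Query each open box with $d\eta=s$ at $(u,t'+17s)$ and at $(u,t'-17s)$, with resolution $s$. Call the box *heavy* if the first count exceeds the second by more than $3E/s$. Otherwise mark it *closed*.

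**Step 5.** If there are more than $2\cdot15^q$ heavy boxes, reject $u$ and stop. Otherwise replace each heavy box by its children, marked open. Put $t:=t'$ and $s:=s/2$.

*Output:* an estimate $\tilde f(u)$, or rejection.

**Lemma 8.** *Procedure $\mathcal E$ is well defined and makes $O(L^2)$ queries, all satisfying (8). Any estimate it returns satisfies $|\tilde f(u)-f(u)|\le67K$.*

*Proof.* Compression preserves weight, so $0\le C_j\le N$. If $k\ge N$, no index is low or high, and Step 2 returns. Hence Step 3 is reached only when $s>K/N\ge2\eta^2/N$. It follows that there are at most $L$ stages, that all boxes used have side at least $\eta/N$, and that $|\mathcal P|\le p$. This bounds the number of queries.

Write $g=g^u$ and $\lambda=\lambda(u)$, and put
$$n(\tau)=|\{y\in\mathcal Y:g(y)\le\tau\}|,\qquad J(\tau)=M\tau+\sum_{y\in\mathcal Y}\min\{g(y)-\tau,0\}.$$
The function $J$ is concave, with right derivative $M-n(\tau)$. Its maximum is $J(\lambda)=\sum_{y\in\mathcal B^u}g(y)$.

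We show by induction that the following hold at the start of each stage:

- (a) $|t-\lambda|\le8s$;
- (b) every open box has $d\eta\le s$;
- (c) every closed box has $d\eta\ge2s$ and contains at most $5E/(d\eta)$ input points with $|g-\lambda|\le12d\eta$.

They hold initially. They imply $|t_j-\lambda|\le22s$, which for a closed box is at most $11d\eta$. Thus the queries of Step 1 are valid. For a closed box, (c), (9) and (10) show that cnt is within $6E/(d\eta)\le6E/s$ of $\nu[g\le t_j]$, and that val is within $6E$ of $H_\nu(g-t_j)$. Summing over all boxes gives
$$n(t_j-s)-k\le C_j\le n(t_j+s)+k,\tag{17}$$
$$|Mt_j+V_j-J(t_j)|\le s\big(n(t_j+s)-n(t_j-s)\big)+K.\tag{18}$$

Suppose Step 2 returns. By (17),
$$M-3k\le n(t_j-s)\le n(t_j+s)\le M+3k.$$
The right side of (18) is then at most $7K$. By concavity, $0\le J(\lambda)-J(t_j)\le3k\,|\lambda-t_j|\le60K$. Together with (2), this proves the error bound.

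Suppose Step 2 does not return. By (a) and (17), the index $-10$ is not high and the index $10$ is not low. So $-14$ is low, and the index $j$ of Step 3 exists and is at most $11$. Since $j-1$ is not low, $j+3$ is high. Hence (17) gives
$$n(t'-3s)<M-k,\qquad n(t'+4s)>M+k.\tag{19}$$
In particular, $t'-3s<\lambda\le t'+4s$. This proves (a) for the next stage, and (8) for the queries of Step 4.

By (9), a box closed in Step 4 has at most $5E/s$ points with $t'-16s<g\le t'+16s$. This interval contains $[\lambda-12s,\lambda+12s]$, so (c) holds. Every open box with $d\eta=s$ is closed or split, so (b) holds as well. □

**Lemma 9.** *If $f(u)\le F^*+\eta^2$, then Procedure $\mathcal E$ does not reject $u$.*

*Proof.* Consider a stage that reaches Step 5. Put $d=s/\eta$ and $m=\lceil E/(2s)\rceil$, so that $ms\ge\eta^2$. Since $k\ge E/s$, (19) provides $m$-point sets $\mathcal I\subseteq\mathcal B^u$ and $\mathcal O\subseteq\mathcal Y\setminus\mathcal B^u$ on which $|g^u-\lambda(u)|\le7s$.

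By (9), a heavy box has more than $E/s$ input points with $|g^u-\lambda(u)|\le22s$. Among them is an $m$-point set $\mathcal D$ that lies entirely inside or entirely outside $\mathcal B^u$. Exchange $\mathcal D$ with $\mathcal O$ in the first case, and with $\mathcal I$ in the second. This turns $\mathcal B^u$ into an $M$-point set $\mathcal C$ with $S(\mathcal C,u)\le f(u)+29ms$.

Both $F(\mathcal C)$ and $F(\mathcal B^u)$ are at least $F^*$. So (2) gives
$$\|u-\sigma(\mathcal C)\|^2\le\eta^2+29ms\le30ms,\qquad \|u-\sigma(\mathcal B^u)\|^2\le\eta^2\le ms.$$
The distance between the centroids of the two exchanged sets is therefore
$$\frac{\|\sigma(\mathcal C)-\sigma(\mathcal B^u)\|}{m}\le\frac{7s}{\sqrt{ms}}\le7d.$$
The centroid of $\mathcal D$ lies in the heavy box. Thus every heavy box meets the ball of radius $7d$ around $\overline y(\mathcal I)$ or around $\overline y(\mathcal O)$. At most $2\cdot15^q$ boxes of side $d$ do so. □

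We can now state the whole algorithm.

**Algorithm $\mathcal A$.**

*Input:* $\mathcal Y$, $M$ and $\varepsilon\in(0,1)$.

**Step 1.** Compute $u_0$, $x_0$, $\mathcal B^{u_0}$ and $R$ as in Lemma 2. If $R=0$ or $\|x_0\|>3R$, output $\mathcal B^{u_0}$ and stop. Otherwise scale the input so that $R=1$.

**Step 2.** Choose the largest power of two $\eta\le1/2$ for which $270K\le\varepsilon$. Build the hierarchy of boxes and the family $\mathcal P_0$.

**Step 3.** Take a cubic lattice of $O(\eta^{-q})$ points in $\Omega$ such that every point of $\Omega$ is within $\eta$ of one of them. Run Procedure $\mathcal E$ at each lattice point, sharing the search structures among all runs.

**Step 4.** Among the points not rejected, choose $u$ with the least $\tilde f(u)$, and compute $\mathcal B^u$.

*Output:* the set $\mathcal B^u$.

**Theorem 1.** *For every fixed $q\ge2$ and every $\varepsilon\in(0,1)$, the deterministic Algorithm $\mathcal A$ returns a $(1+\varepsilon)$-approximate solution of Problem 1 in time*
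$$O\big((N+\varepsilon^{-q/2})\log^{O(q)}(N/\varepsilon)\big).$$

*Proof.* We begin with the accuracy. An output at Step 1 is optimal by Lemma 2. Otherwise some lattice point $u^*$ lies within $\eta$ of $\sigma(\mathcal C^*)$. Lemma 1 gives $f(u^*)\le F^*+\eta^2$, so $u^*$ is not rejected, by Lemma 9. For the chosen point $u$, Lemmas 1 and 8 give
$$F(\mathcal B^u)\le f(u)\le\tilde f(u^*)+67K\le F^*+\eta^2+134K\le F^*+\varepsilon/2\le(1+\varepsilon)F^*.$$

We turn to the running time. Each set $\mathcal B^u$ is found in $O(N)$ time by deterministic selection, and only two such sets are computed. The family $\mathcal P_0$ does not depend on $\eta$, and Step 2 takes $O(NL)$ time. Step 3 makes $O(L^2\eta^{-q})$ queries by Lemma 8, so it takes $\tilde O(N+\eta^{-q})$ time by Lemma 7.

Finally, $K=O(\eta^2\log^4(N/\eta))$, and the maximality of $\eta$ implies $\eta^{-1}=O(\varepsilon^{-1/2}\log^2(N/\eta))$. Hence $L=O(\log(N/\varepsilon))$ and $\eta^{-q}=O(\varepsilon^{-q/2}L^{2q})$. □

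*Remark 1.* Lemmas 1 and 2 hold for arbitrary $q$. They show that $\mathcal B^{u_0}$ is a 2-approximation, found in $O(qN)$ time. Moreover, divide $u_0+[-R,R]^q$ into $\lceil\sqrt{2q/\varepsilon}\,\rceil^q$ equal cubes. One of their centers $u$ satisfies $\|u-\sigma(\mathcal C^*)\|^2\le\varepsilon R^2/2\le\varepsilon F^*$. Computing $\mathcal B^u$ at every center thus gives a $(1+\varepsilon)$-approximation in $O\big(qN(\sqrt{2q/\varepsilon}+1)^q\big)$ time, which is (1) divided by $N$.

*Remark 2.* For $q=1$, the function $g^u$ is convex or concave. So $\mathcal B^u$ or its complement can be taken to be consecutive in the sorted input. By Lemma 1, $\mathcal B^u$ is optimal for $u=\sigma(\mathcal C^*)$. Sorting and prefix sums therefore solve the problem exactly in $O(N\log N)$ time (cf. [5]), and the time bound of Theorem 1 is attained in every fixed dimension.

*Remark 3.* If the cluster sizes are also to be optimized, running Algorithm $\mathcal A$ for every $M$ takes $\tilde O(N^2+N\varepsilon^{-q/2})$ time. The corresponding bound in [1] is $O(N^3\varepsilon^{-q/2})$.

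## 5 Conclusion

In every fixed dimension, Problem 1 has a deterministic FPTAS with running time $\tilde O(N+\varepsilon^{-q/2})$, in place of $O(N^2\varepsilon^{-q/2})$. Up to logarithmic factors, this is the time needed to read the input and list a single lattice of candidate centers.

We have not optimized the constants or the logarithmic factors. Whether the exponent $q/2$ can be lowered while the dependence on $N$ stays nearly linear is left open.
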